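\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\CFb}{\set{C}_{\textnormal{Fb}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathsf{p}}

\begin{document}

\title{Broadcast Channels with Independent Noises Can Require Feedback Rates Almost Linear in the Input Alphabet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what feedback rate is needed to approach the perfect-feedback capacity region of a two-receiver discrete memoryless broadcast channel (BC) whose outputs are conditionally independent given the input. For any fixed additive tolerance, the worst case over channels with input alphabet $\set{X}$ is $|\set{X}|^{1+o(1)}$ bits per channel use. This is exponential in the number of bits in an input symbol. A rate of order $|\set{X}|\log\log|\set{X}|$ suffices however large the output alphabets are, and we construct semideterministic BCs that need $|\set{X}|^{1-o(1)}$.

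We also bound the usefulness of rate-limited feedback on strictly less-noisy BCs, the setting in which Wu and Wigger obtained gains from arbitrarily small feedback rates. For every $\varepsilon>0$ there are a $c>0$ and such BCs, with independent outputs and arbitrarily large alphabets, on which perfect feedback multiplies the sum-capacity by at least $4/3-\varepsilon$, while the factor is at most $1+\varepsilon$ if either feedback link has rate at most $|\set{X}|^{c}$. The factor $4/3$ is the largest possible in this class. On these channels, schemes that only relay the feedback miss almost all of the gain. Our converses allow arbitrary coding and any number of rounds on the feedback links.
\end{abstract}

\begin{IEEEkeywords}
Broadcast channel, channel capacity, rate-limited feedback, converse, information complexity
\end{IEEEkeywords}

\section{Introduction}

Feedback leaves the capacity region of a physically degraded discrete memoryless broadcast channel (DMBC) unchanged \cite{elgamal}, but it enlarges the region of many other BCs \cite{dueck,ozarow,sw,vp}. Wu and Wigger \cite{ww} showed that very little feedback is needed for some enlargement. For a large class of DMBCs any positive feedback rate will do, even if the transmitter only relays what it is told.

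The opposite question is how much feedback is needed to obtain \emph{most} of the gain. Rates $\log|\set{Y}_1|$ and $\log|\set{Y}_2|$ amount to perfect feedback, and a footnote to \cite[Corollary~2]{ww} points out that less is generally enough. The transmitter can pass on at most $\log|\set{X}|$ bits per channel use, so one might expect a feedback rate of this order to capture nearly everything. Familiar examples agree with this expectation. On the packet erasure BC, one acknowledgment bit per packet is perfect feedback \cite{gt}. On fading multi-antenna BCs, state feedback that grows logarithmically in the signal-to-noise ratio keeps zero-forcing within a constant of its ideal performance \cite{jindal}.

In this paper we show that the expectation fails by an exponential margin, even when the two receivers suffer independent noises. Our results are the following.
\begin{itemize}
\item On every DMBC with independent outputs, feedback rates of order $|\set{X}|\log\log|\set{X}|$ achieve the perfect-feedback region to within any fixed number of bits (Theorem~\ref{thm:upper}).
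\item There are semideterministic BCs on which a feedback rate $|\set{X}|^{1-o(1)}$ leaves an unbounded gap, and others on which $|\set{X}|^{1-\varepsilon}$ leaves a gap proportional to $\log|\set{X}|$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:exp}). The worst-case exponent is therefore exactly one.
\item There are strictly less-noisy BCs with independent outputs on which perfect feedback multiplies the sum-capacity by almost $4/3$, the maximum for such channels. Almost none of this gain is available unless \emph{both} feedback rates exceed a fixed small power of $|\set{X}|$ (Theorem~\ref{thm:ln} and Corollary~\ref{cor:ln}). Consequently, the relaying schemes of \cite{ww} obtain almost none of it at any feedback rates (Remark~\ref{rem:relay}).
\end{itemize}
The converses hold for all codes in the model of \cite{ww}. In particular, a receiver may decode before it feeds back, and the transmitter may use the forward channel to ask questions. We know of no earlier BC for which the necessary feedback rate was shown to grow faster than $\log|\set{X}|$.

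Sections~\ref{sec:model} and~\ref{sec:prev} recall the model and earlier bounds. Section~\ref{sec:def} defines the channel from which our examples are built, and Section~\ref{sec:mot} explains the idea behind it. The results are stated in Sections~\ref{sec:new} and~\ref{sec:use}. Section~\ref{sec:schemes} contains the coding schemes, and Section~\ref{sec:rel} discusses related work. The converses are proved in the appendices.

\subsection{Notation}
Logarithms are to base two, $H_{\textnormal{b}}$ is the binary entropy function, $[L]:=\{1,\ldots,L\}$, and $(x)^+:=\max\{x,0\}$. We write $X_s^t:=(X_s,\ldots,X_t)$ and $X^t:=X_1^t$. The symbol $\bot$ is a blank. For random variables $A$ and $U$, we denote by $\p(A|U)$ the conditional probability mass function (pmf) of $A$ given $U$, evaluated at the realized pair. It is thus itself a random variable. The constants in $O(\cdot)$ are absolute.

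\section{Channel model}\label{sec:model}

We use the model of \cite{ww}. A DMBC has finite alphabets $\set{X},\set{Y}_1,\set{Y}_2$ and law $P_{Y_1Y_2|X}$. In a code of blocklength $n$, the messages $M_1$ and $M_2$ are independent and uniform, with rates $R_1$ and $R_2$, and $M:=(M_1,M_2)$. After time $t$, Receiver~$i$ sends a symbol $F_{i,t}\in\set{F}_{i,t}$ over a noiseless link. This symbol is an arbitrary function of $Y_i^t$, and
\begin{equation}
\prod_{t=1}^n|\set{F}_{i,t}|\le 2^{n\rho_i},\qquad i\in\{1,2\}.
\end{equation}
The input $X_t$ is a function of $(M,F_1^{t-1},F_2^{t-1})$, and Receiver~$i$ guesses $M_i$ from $Y_i^n$.

The capacity region under vanishing average error probability is $\CFb(\rho_1,\rho_2)$, and the sum-capacity is $C_\Sigma(\rho_1,\rho_2)$. The value $\rho_i=\infty$ stands for perfect feedback from Receiver~$i$.

The DMBC has \emph{independent outputs} if $P_{Y_1Y_2|X}=P_{Y_1|X}P_{Y_2|X}$. This includes \emph{semideterministic} BCs, where $Y_2$ is a function of $X$. The DMBC is \emph{less noisy} if $I(U;Y_1)\le I(U;Y_2)$ for all $P_{UX}$. It is \emph{strictly less-noisy} if, in addition, the inequality is strict whenever $I(U;Y_1)>0$.

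\section{Previous inner and outer bounds}\label{sec:prev}

\subsection{Inner bounds with rate-limited feedback}
In the type-I schemes of \cite{ww}, each receiver quantizes its outputs and the transmitter relays the quantization indices in the cloud center of a Marton code. In the type-II scheme, the transmitter reconstructs the quantized outputs and processes them first.

By \cite[Corollary~4]{ww}, every $\rho_1>0$ enlarges the capacity region of a strictly less-noisy DMBC, unless the region without feedback already equals the outer bound~\eqref{eq:OL} below. Bracher and Wigger \cite{bw} proved that rate-limited feedback can also help on semideterministic BCs.

\subsection{Outer bounds}
Revealing $Y_1$ to Receiver~2 gives a physically degraded BC. Hence \cite{elgamal,ozarow} every pair in $\CFb(\infty,\infty)$ satisfies
\begin{equation}\label{eq:OL}
R_1\le I(U;Y_1),\qquad R_2\le I(X;Y_1,Y_2|U)
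\end{equation}
for some $P_{UX}$. The same holds with the receivers exchanged. In particular,
\[
R_i\le C_i:=\max_{P_X}I(X;Y_i).
\]
These bounds do not depend on the feedback rates. The closest earlier work on rate-dependent bounds is that of Vahid \cite{vahid}. It treats the binary erasure BC in which one receiver describes its erasure pattern with less than one bit per channel use.

\section{Definitions}\label{sec:def}

\begin{Definition}[Sufficient Feedback Rate]
Let $\Delta>0$. A rate $\rho$ is \emph{$\Delta$-sufficient} for a DMBC if
\[
(R_1,R_2)\in\CFb(\infty,\infty)\quad\Longrightarrow\quad\big((R_1-\Delta)^+,(R_2-\Delta)^+\big)\in\CFb(\rho,\rho).
\]
We write $\rho^*(d,\Delta)$ for the infimum of the rates that are $\Delta$-sufficient for all DMBCs with independent outputs and $|\set{X}|\le d$.
\end{Definition}

Our examples depend on integers $a\ge0$, $b\ge1$, $k$ and $L$. We put $m:=a+b$ and $N:=L2^a$, and we require
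\begin{equation}\label{eq:par}
m\le k\le 2m,\qquad k^3\le L\le 2^k .
\end{equation}
Throughout, $k$ exceeds a sufficiently large absolute constant.

A \emph{word} is an element of $\{0,1\}^k$. A \emph{table} $T$ has rows $j\in[L]$ and columns $u\in\{0,1\}^a$, and each of its $N$ cells holds a value $T(j,u)\in\{0,1\}^b$. A \emph{fact} is a triple $\theta=(j,u,v)$ of a row, a column and a value. The table \emph{displays} $\theta$ if $T(j,u)=v$.

Let $g_1,\ldots,g_L$ map words to $\{0,1\}^a\times\{0,1\}^b$. The fact $\theta=(j,u,v)$ is \emph{true} for the word $w$, written $w\sim\theta$, if $g_j(w)=(u,v)$. Each word thus has one true fact in each row. Finally, $g_0(w)$ denotes the first $k-m$ bits of $w$.

\begin{Lemma}\label{lem:maps}
The maps $g_1,\ldots,g_L$ can be chosen with the following two properties.
\begin{enumerate}
\item For every set $\set{A}$ of words and every set $\set{B}$ of facts, the number $e(\set{A},\set{B})$ of pairs $w\sim\theta$ in $\set{A}\times\set{B}$ satisfies
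\begin{equation}\label{eq:inc}
e(\set{A},\set{B})\le 2^{1-m}|\set{A}||\set{B}|+3k\big(|\set{A}|+|\set{B}|\big).
\end{equation}
\item For a uniform word $W$ and all $0\le j<j'\le L$,
\begin{equation}\label{eq:pair}
H\big(g_j(W),g_{j'}(W)\big)\ge k-2\log L-3.
\end{equation}
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lem}.
\end{IEEEproof}
We fix such maps from now on.

\begin{Definition}[Table Channel]
Let $\delta\in[1/k,2/k]$. On input $W$, the \emph{table channel} draws a uniform table and an independent index $J$, with $\Pr[J=0]=\delta$ and $\Pr[J=j]=(1-\delta)/L$ for $j\in[L]$.

If $J\neq0$, it overwrites one cell so that the table displays the \emph{planted fact} $\Theta:=(J,g_J(W))$. If $J=0$, it leaves the table unchanged and $\Theta:=\bot$. The output is the resulting table $T$. Neither $J$ nor $\Theta$ is observed.
\end{Definition}

At least $N-1$ cells are uniform given $(W,J)$. Hence, for every input distribution,
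\begin{equation}\label{eq:cap}
H(T|W,J)\ge(N-1)b\qquad\text{and}\qquad I(W;T,J)\le b .
\end{equation}

\section{Motivation: A Simple Search Problem}\label{sec:mot}

This section is informal and is not used in the proofs.

Let $a=0$, so that the table has $L$ cells, and let $\log L$ be small compared to $b$. The receiver does not know which cell is informative. Without feedback this matters little, because the decoder can try all $L$ cells at a cost of about $\log L$ bits.

Feedback schemes gain by sending something that one receiver already has and the other one wants. Here the natural candidate is the planted fact. A transmitter that sees the table spots it at once. With a slow feedback link, however, the terminals face a search problem. One holds $L$ true facts, the other holds $L$ displayed facts, and they must find the common one. This resembles set disjointness, which requires communication proportional to $L$ \cite{ks,razborov,bjks}.

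There is a shortcut. The transmitter can disclose so much about $W$ that the search becomes easy. But then the planted fact determines all of $W$, and the receiver has paid for the whole word when it needed only a part. Proposition~\ref{prop:key} shows that this is essentially the only shortcut.

With $a=0$ the table cannot be very large, because the row index must be forwarded and says nothing about $W$. The columns remove this obstacle. Given the row, the column of the planted fact is a function of $W$, so forwarding it is useful to the receiver that wants $W$. The number of cells can then be almost as large as the number of inputs.

\section{New bounds on the feedback rate}\label{sec:new}

Our first result removes the dependence on the output alphabets.

\begin{Theorem}[A Sufficient Rate]\label{thm:upper}
For every DMBC with independent outputs and $d=|\set{X}|\ge2$, and every $\Delta\in(0,1]$, the rate
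\begin{equation}\label{eq:suff}
\rho=d\Big(7+2\log\log d+4\log\frac1\Delta\Big)
\end{equation}
is $\Delta$-sufficient.
\end{Theorem}
\begin{IEEEproof}
See Section~\ref{sec:s1}.
\end{IEEEproof}

For the lower bound, take integers $1\le b\le z\le a$ and set
\[
k=a+b+z,\qquad L=k^5,\qquad \delta=\frac1k,\qquad \eta=\frac{b}{2k},\qquad \lambda=1-\eta .
\]
\emph{Channel~A} has input $X=(G,W)\in\{0,1\}^z\times\{0,1\}^k$ and outputs
\begin{equation}
Y_1=(\tilde G,T),\qquad Y_2=(G,g_0(W)).
\end{equation}
Here $T$ is the output of the table channel on input $W$. Independently, $\tilde G$ equals $G$ with probability $\lambda$ and is erased otherwise. The channel is semideterministic, $g_0(W)$ has $z$ bits, and $\log|\set{X}|=a+b+2z$.

The pair $(0,2z)$ is achievable without feedback. We measure the gain over this pair by
\[
S(\rho):=\max\big\{R_1+\lambda R_2\colon (R_1,R_2)\in\CFb(\rho,\infty)\big\}-2\lambda z .
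\]

\begin{Theorem}[A Necessary Rate]\label{thm:lower}
For Channel~A,
\begin{subequations}
\begin{align}
S(\infty)&\ge\frac{bz}{4k}-O(\log k),\label{eq:Aach}\\
S(2^a)&\le\frac{2b^2}{z}+O(\log k).\label{eq:Aconv}
\end{align}
\end{subequations}
\end{Theorem}
\begin{IEEEproof}
See Section~\ref{sec:s2} for \eqref{eq:Aach} and Appendix~\ref{app:A} for \eqref{eq:Aconv}.
\end{IEEEproof}

\begin{Corollary}\label{cor:exp}
For every fixed $\Delta>0$,
\begin{equation}\label{eq:exp}
\lim_{d\to\infty}\frac{\log\rho^*(d,\Delta)}{\log d}=1 .
\end{equation}
Moreover, for every $\varepsilon\in(0,1/2)$ there are a $\gamma>0$ and semideterministic DMBCs with arbitrarily large input alphabets for which $|\set{X}|^{1-\varepsilon}$ is not $(\gamma\log|\set{X}|)$-sufficient.
\end{Corollary}
\begin{IEEEproof}
The upper bound in \eqref{eq:exp} follows from Theorem~\ref{thm:upper}.

For the rest, let $\kappa$ be a large integer and let $z$ be an integer with $\kappa^{3/4}\le z\le\kappa/4$. Choose $b=\lfloor z^2/(16\kappa)\rfloor$ and $a=\kappa-b-2z$. Then $1\le b\le z\le\kappa-3z\le a$, and Channel~A has $|\set{X}|=2^\kappa$. Since $k\le\kappa$ and $2b^2/z\le bz/(8\kappa)$, Theorem~\ref{thm:lower} gives
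\[
S(\infty)-S(2^{\kappa-3z})\ge\frac{z^3}{128\kappa^2}-O(\log\kappa).
\]
If $2^{\kappa-3z}$ is $\Delta$-sufficient, the left side is at most $2\Delta$.

For $\kappa=\lfloor\log d\rfloor$ and $z=\lceil\kappa^{3/4}\rceil$, the right side tends to infinity, which proves \eqref{eq:exp}. For $z=\lfloor\varepsilon\kappa/3\rfloor$ it grows linearly in $\kappa$, which proves the second claim.
\end{IEEEproof}

\section{Limits to the usefulness of feedback}\label{sec:use}

On Channel~A the gain that we exhibit is a small part of the total rate. Our second example has a smaller exponent but the largest gain possible in its class.

Take integers $m$ and $\ell$ with $12\log(2m)\le\ell\le m/10$, and set
\[
a=0,\qquad b=m,\qquad k=2m,\qquad L=2^\ell .
\]
\emph{Channel~B} has input $X=W$. Its outputs are produced by two independent table channels, with $\delta=2/k$ for Receiver~1 and $\delta=1/k$ for Receiver~2.

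The law of $Y_1$ is obtained from that of $Y_2$ by substituting a fresh uniform table with probability $1/(k-1)$. Thus
\[
I(U;Y_1)\le\frac{k-2}{k-1}\,I(U;Y_2)
\]
for all $P_{UX}$. Channel~B is therefore stochastically degraded and strictly less-noisy.

\begin{Theorem}\label{thm:ln}
For Channel~B,
\begin{subequations}
\begin{align}
C_\Sigma(0,0)&\ge m-O(\ell),\label{eq:B0}\\
C_\Sigma(\infty,\infty)&\ge\tfrac43m-O(\ell),\label{eq:Bach}\\
C_\Sigma(\rho_1,\rho_2)&\le m+O(\ell+m/\ell)\quad\text{if }\min\{\rho_1,\rho_2\}\le 2^\ell/(2m)^5.\label{eq:Bconv}
\end{align}
\end{subequations}
\end{Theorem}
\begin{IEEEproof}
See Section~\ref{sec:s3} for \eqref{eq:B0} and \eqref{eq:Bach}, and Appendix~\ref{app:B} for \eqref{eq:Bconv}.
\end{IEEEproof}

Perfect feedback on Channel~B takes $\log|\set{Y}_i|=m2^\ell$ bits. The threshold in \eqref{eq:Bconv} is smaller only by a factor polynomial in $m$.

\begin{Corollary}\label{cor:ln}
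Every less-noisy DMBC with independent outputs satisfies $C_\Sigma(\infty,\infty)\le\frac43C_\Sigma(0,0)$. For every $\varepsilon>0$ there are a $c>0$ and strictly less-noisy DMBCs, with independent outputs and arbitrarily large input alphabets, such that
\begin{align*}
C_\Sigma(\infty,\infty)&\ge\big(\tfrac43-\varepsilon\big)C_\Sigma(0,0),\\
C_\Sigma(\rho_1,\rho_2)&\le(1+\varepsilon)C_\Sigma(0,0)\quad\text{whenever }\min\{\rho_1,\rho_2\}\le|\set{X}|^c ,
\end{align*}
and $C_\Sigma(0,0)\ge\frac13\log|\set{X}|$.
\end{Corollary}
\begin{IEEEproof}
For a less-noisy DMBC with independent outputs,
\[
I(X;Y_1,Y_2|U)\le I(X;Y_1|U)+I(X;Y_2|U)\le 2I(X;Y_2|U).
\]
Hence \eqref{eq:OL} gives $2R_1+R_2\le2C_2$, and its counterpart gives $R_1+2R_2\le2C_2$. Adding the two and using $C_2\le C_\Sigma(0,0)$ proves the first claim.

For the second claim, apply Theorem~\ref{thm:ln} with $\ell=\lfloor3cm\rfloor$, where $c$ is small in terms of $\varepsilon$ and $m$ is large. Then $2^\ell/(2m)^5\ge2^{2cm}=|\set{X}|^c$.
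\end{IEEEproof}

By \cite[Corollary~4]{ww}, every $\rho_1>0$ does enlarge the capacity region of these channels. Corollary~\ref{cor:ln} limits the sum-rate gain of any scheme.

\begin{Remark}[Relaying Versus Processing]\label{rem:relay}
The type-I schemes of \cite{ww} cannot exploit fast feedback links. In the notation of that paper, the rate $\tilde R_1$ of Receiver~1's feedback message is below $I(U_0;Y_2)$ in Scheme~IA and below $I(U_0,U_2;Y_2,\tilde Y_1)$ in Scheme~IB \cite[Appendices~A and~B]{ww}. Both quantities are at most $\log|\set{X}|$. Scheme~IC uses only one link.

On Channel~B we have $\log|\set{X}|\le 2^\ell/(2m)^5$, so \eqref{eq:Bconv} applies to all three schemes, whatever links are available. On the channels of Corollary~\ref{cor:ln} they achieve at most $(1+\varepsilon)C_\Sigma(0,0)$. A transmitter that processes the feedback achieves $(\frac43-\varepsilon)C_\Sigma(0,0)$.
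\end{Remark}

\section{Coding schemes}\label{sec:schemes}

\subsection{Simulating perfect feedback (Theorem~\ref{thm:upper})}\label{sec:s1}

Let $(R_1,R_2)\in\CFb(\infty,\infty)$. If $C_1\le\Delta$, then $R_1\le\Delta$, and $(0,R_2)$ is achievable without feedback. The case $C_2\le\Delta$ is symmetric. So assume $C_1,C_2>\Delta$, and put
\[
\kappa:=\log d,\qquad \nu:=\lceil36\kappa^2/\Delta^4\rceil .
\]
We describe the operations for one receiver, whose channel law we write as $P(y|x)$. The other receiver is treated in the same way, with independent randomness.

\textit{1) Feedback:} Let $\sigma(y):=\sum_xP(y|x)$, and discard outputs with $\sigma(y)=0$. Note that $\sum_y\sigma(y)=d$. The \emph{class} of $y$ is the vector
\[
\big(\lfloor d\nu P(y|x)/\sigma(y)\rfloor\big)_{x\in\set{X}}.
\]
Its entries are nonnegative integers with sum at most $d\nu$. The number of classes is thus at most
\[
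\binom{d\nu+d}{d}\le\big(e(\nu+1)\big)^d\le(128\kappa^2/\Delta^4)^d .
\]
The receiver feeds back the class of each output, which respects \eqref{eq:suff}.

\textit{2) Simulated outputs:} View a class $c$ as a set of outputs, and define $\sigma(c)$ and $P(c|x)$ by summation. For each time and each class $c$, the transmitter and the receiver share fresh random elements $Y^\circ_c$ and $(Y_{c,x})_x$ of $c$. The element $Y_c^\circ$ has pmf $\sigma(y)/\sigma(c)$. For $P(c|x)>0$, the element $Y_{c,x}$ has pmf $P(y|x)/P(c|x)$ and is maximally coupled with $Y^\circ_c$.

If the input is $x$ and the class is $C$, the \emph{simulated output} is $Y_{C,x}$. The transmitter knows it, and its law is $P(\cdot|x)$. The receiver knows $Y_C^\circ$, and
\[
\Pr[Y_{C,x}\ne Y_C^\circ]=\sum_c\sum_{y\in c}\sigma(y)\Big(\frac{P(y|x)}{\sigma(y)}-\frac{P(c|x)}{\sigma(c)}\Big)^{\!+}\le\frac1\nu .
\]
The inequality holds because the second ratio is a weighted average of the first over the class, where the first varies by at most $1/(d\nu)$.

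\textit{3) Encoding:} Since the true outputs are independent given the input, the two simulated outputs have joint law $P_{Y_1Y_2|X}$. The transmitter runs a perfect-feedback code of length $n$ on the simulated outputs.

It then tells each receiver the times at which $Y_{C,x}\neq Y^\circ_C$, and the inputs at those times. Given the past, each time has this property with probability at most $1/\nu$. With probability tending to one there are therefore at most $n(1/\nu+o(1))$ such times. The description then takes $n(\xi+o(1))$ bits, where
\[
\xi:=H_{\textnormal{b}}(1/\nu)+\kappa/\nu\le3/\sqrt\nu\le\Delta^2/(2\kappa).
\]
Two point-to-point codes deliver both descriptions in
\[
n\big(\xi/C_1+\xi/C_2+o(1)\big)\le n\big(\Delta/\kappa+o(1)\big)
\]
further channel uses.

\textit{4) Decoding and analysis:} Each receiver recovers its simulated outputs and applies the decoder of the perfect-feedback code. The error probability vanishes on average over the shared randomness, and hence for some fixed choice of it. Since $R_i\le\kappa$, the resulting rates are at least $R_i/(1+\Delta/\kappa)\ge R_i-\Delta$.

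\subsection{Selecting and relaying a fact (Theorem~\ref{thm:lower})}\label{sec:s2}

A transmitter that knows $W$ and $T$ can find the first row $\hat J$ in which $T$ displays a true fact. We call this fact the \emph{selected fact} $\hat\Theta$. If there is no such row, then $\hat J:=0$ and $\hat\Theta:=\bot$.

Given $J$, each row other than $J$ displays a true fact independently with probability $2^{-b}$. Therefore $\hat J$ is independent of $W$, and
\begin{equation}\label{eq:sel}
\Pr[\hat J=0]\le\delta,\qquad\Pr[\hat J=j]\le\frac1L+2^{-b},\quad j\in[L].
\end{equation}

Consider Channel~A with perfect feedback. Let $p:=z/(2k)$ and $\ell':=\log(L+1)$. We use $B+1$ blocks of length $n$, with independent codebooks whose symbols are i.i.d.\ uniform.

\textit{1) Encoding:} In each of the first $B$ blocks, the inputs $W^n$ encode a fresh submessage of rate $R_2$ for Receiver~2. After the block, the transmitter forms a \emph{report}, which lists the selected facts at the first $\lfloor pn\rfloor$ positions. In the next block, the inputs $G^n$ encode the report together with a fresh submessage of rate $R_1$ for Receiver~1.

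\textit{2) Decoding at Receiver~1:} At most $2^{pn(a+\ell')}$ reports consist only of blanks and of facts displayed in this receiver's tables. As in \cite{ww,tuncel}, it searches only among the codewords compatible with what it knows. By the packing lemma \cite{egk}, it succeeds if
\begin{equation}\label{eq:d1}
R_1+p(a+\ell')<\lambda z .
\end{equation}

\textit{3) Decoding at Receiver~2:} There are at most $2^{pn(m+\ell')}$ reports in total. Receiver~2 sees $G^n$, so it recovers the report if
\begin{equation}\label{eq:d2}
R_1+p(m+\ell')<z .
\end{equation}
It then knows $g_0(W)$ at all positions of the previous block, and $\hat\Theta$ at a fraction $p$ of them. These are outputs of memoryless channels with input $W$. It therefore decodes its submessage if
\[
R_2<(1-p)z+p\,I\big(W;g_0(W),\hat\Theta\big).
\]

\textit{4) Analysis:} Since $pb=\eta z$, Conditions \eqref{eq:d1} and \eqref{eq:d2} coincide. By \eqref{eq:pair} and \eqref{eq:sel},
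\[
I\big(W;g_0(W),\hat\Theta\big)\ge(1-\delta)(k-2\log L-3)=m+z-O(\log k).
\]
Letting $n$ and then $B$ grow, we achieve $R_1=z-p(m+\ell')$ and $R_2\ge z+pm-O(\log k)$. Thus $R_1+R_2\ge2z-O(\log k)$ and $R_1\ge z/2-O(\log k)$. It follows that
\[
R_1+\lambda R_2=\lambda(R_1+R_2)+\eta R_1\ge2\lambda z+\frac{bz}{4k}-O(\log k),
\]
which is \eqref{eq:Aach}.

\subsection{Combining two selected facts (Theorem~\ref{thm:ln})}\label{sec:s3}

Consider Channel~B with a uniform input. By \eqref{eq:pair}, $H(g_j(W))\ge m-2\ell-3$ for $j\in[L]$. Since $a=0$, the pair $(T,J)$ determines $\Theta$. Hence, for either receiver,
\begin{equation}\label{eq:common}
I(W;T)\ge I(W;\Theta)-\log(L+1)\ge m-3\ell-5 .
\end{equation}
This proves \eqref{eq:B0}. It also shows that a common message can be sent at any rate below $m-3\ell-5$.

Let $\hat\Theta_1$ and $\hat\Theta_2$ be the facts selected from the two tables. Their rows are independent of each other and of $W$. By \eqref{eq:sel}, the rows are nonzero and distinct with probability at least $1-3/k-2/L$. So \eqref{eq:pair} gives
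\[
I(W;\hat\Theta_1,\hat\Theta_2)\ge2m-O(\ell).
\]

With perfect feedback we use the three-phase scheme of Maddah-Ali and Tse \cite{mat}.

\textit{1) Encoding:} For $i\in\{1,2\}$, Phase~$i$ sends a random codeword of length $n$ for $M_i$. Phase~3 sends a common message. For each position, it contains the rows of the four facts selected in Phases~1 and~2. It also contains the bitwise sum of two values: the one selected from Receiver~2's table in Phase~1, and the one selected from Receiver~1's table in Phase~2. A blank counts as the value zero. By \eqref{eq:common}, Phase~3 needs $n(1+O(\ell/m))$ channel uses.

\textit{2) Decoding and analysis:} Knowing the rows, each receiver reads its own selected values from its tables and removes one of them from the sum. Receiver~$i$ thus obtains $(\hat\Theta_1,\hat\Theta_2)$ at every position of Phase~$i$, and can decode $n(2m-O(\ell))$ bits. The sum-rate is at least
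\[
\frac{4m-O(\ell)}{3+O(\ell/m)}\ge\frac43m-O(\ell),
\]
which is \eqref{eq:Bach}.

\section{Related setups and previous works}\label{sec:rel}

\subsection{Communication complexity}
The search problem of Section~\ref{sec:mot} is a relative of set disjointness \cite{ks,razborov}. For $a>0$ it resembles the version in which one set is much larger than the other \cite{mnsw}. From the information-complexity method of Bar-Yossef, Jayram, Kumar and Sivakumar \cite{bjks} we borrow the product form of transcript probabilities and the idea of measuring information on inputs without an intersection. This is the purpose of the event $J=0$.

Those results do not apply directly. A channel code chooses its own input distribution, correlates it over time, and can afford to disclose whole words. Lemma~\ref{lem:crowd} and Proposition~\ref{prop:key} handle these freedoms.

Lemma~\ref{lem:maps} is a standard probabilistic construction of the kind used for expanders and extractors \cite{vadhan}. The second-moment step in Lemma~\ref{lem:crowd} is a case of the energy inequality for increasing processes \cite{garsia}.

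\subsection{Broadcast channels with imperfect state information}
Appendix~\ref{app:B} uses the principle that a transmitter cannot align interference at a receiver whose channel state it does not know. Davoodi and Jafar \cite{dj} established this principle for multi-antenna BCs. There the transmitter's ignorance is part of the model. Here it has to be derived from the feedback rate, and it can fail at the times whose words the receiver decodes.

\subsection{Output quantization and correlated outputs}
Merging outputs with similar likelihood vectors, as in Section~\ref{sec:s1}, is a standard step in the construction of polar codes \cite{tsv}. Our simulation treats the receivers separately, and this is where Theorem~\ref{thm:upper} uses independent outputs. For correlated outputs we do not know whether any rate that depends only on $|\set{X}|$ and $\Delta$ is always $\Delta$-sufficient.

\appendices

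\section{Auxiliary results}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:maps}}
Draw all $g_j(w)$, $j\in[L]$, independently and uniformly. Then $e(\set{A},\set{B})$ is a sum of independent indicators with total mean $2^{-m}|\set{A}||\set{B}|$. Hence
\[
\E\,2^{e(\set{A},\set{B})}\le\exp\big(2^{-m}|\set{A}||\set{B}|\big).
\]
By Markov's inequality, \eqref{eq:inc} fails for a given pair of sets with probability at most $2^{-3k(|\set{A}|+|\set{B}|)}$. There are at most $2^{2k}$ words and at most $2^{2k}$ facts. Summing over nonempty $\set{A}$ and $\set{B}$ bounds the failure probability by
\[
\big((1+2^{-3k})^{2^{2k}}-1\big)^2\le\big(\exp(2^{-k})-1\big)^2<\tfrac12 .
\]

For $0\le j<j'\le L$, consider the probability that two independent uniform words agree under both $g_j$ and $g_{j'}$. Because $k\le2m$, its expectation over the maps is at most $2\cdot2^{-k}$. With probability at least $1/2$, the sum of these collision probabilities is therefore at most $2L(L+1)2^{-k}\le 8L^22^{-k}$. Entropy is at least the negative logarithm of the collision probability, so \eqref{eq:pair} then holds. Some choice of maps thus has both properties.\hfill\IEEEQED

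\subsection{Three elementary inequalities}
If $U'$ is a function of $U$, then $\E[\p(A|U')/\p(A|U)]\le1$. Hence
\begin{equation}\label{eq:forget}
\Pr\big[\p(A|U')>k\,\p(A|U)\big]\le1/k .
\end{equation}

For two pmfs $P,P'$ and an event $\set{E}$, data processing gives
\begin{equation}\label{eq:dp}
P(\set{E})\log\frac1{P'(\set{E})}\le D(P\|P')+1 .
\end{equation}

Finally, let $\varphi(\beta):=\beta\log\beta-(\beta-1)\log e$. This function is convex and nonnegative, and $\varphi(\beta)\ge\beta$ for $\beta\ge6$. For a random table $T$, put $\beta(\theta):=2^b\Pr[T\text{ displays }\theta]$. The sum of $\varphi(\beta(\theta))$ over the facts of one cell $(j,u)$ equals $2^b(b-H(T(j,u)))$. By subadditivity of entropy,
\begin{equation}\label{eq:phi}
\sum_\theta\varphi(\beta(\theta))\le2^b\big(Nb-H(T)\big).
\end{equation}

\subsection{Crowded pairs}
For a pmf $\mu$ on words, let $\alpha(\theta):=\sum_{w\sim\theta}\mu(w)$. Note that $\sum_\theta\alpha(\theta)=L$. We call a pair $w\sim\theta$ \emph{$K$-crowded} under $\mu$ if
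\[
\alpha(\theta)\ge K\max\{2^{-m},\mu(w)\}.
\]
In words, the fact is unusually likely to be true, and yet it does not single out $w$. Such pairs are rare, even over the whole course of an arbitrarily long learning process.

\begin{Lemma}\label{lem:crowd}
Let $\mu_0,\ldots,\mu_R$ be a martingale of pmfs on words, defined on a finite probability space, and let $1\le K\le L$. Then
\begin{equation}\label{eq:crowd}
\E\sum_{(w,\theta)\colon w\sim\theta}\ \max_{r}\ \mu_r(w)\,\mathbf{1}\{(w,\theta)\text{ is $K$-crowded under }\mu_r\}\le41k^2\frac LK .
\end{equation}
\end{Lemma}
\begin{IEEEproof}
We begin with a general estimate. Consider finitely many nonnegative martingales whose sum is a constant $s$. Let $\tau_x$ be the first time at which martingale $x$ is at least $t>0$, and let $V$ be the number of $x$ with $\tau_x<\infty$.

Condition on the history up to any stopping time $\tau$. By Doob's maximal inequality, the expected number of $x$ with $\tau\le\tau_x<\infty$ is at most $s/t$. We apply this with $\tau=0$ and with $\tau=\tau_{x'}$, and use
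\[
V^2\le2\sum_{x',x}\mathbf{1}\{\tau_{x'}\le\tau_x<\infty\}.
\]
The result is
\begin{equation}\label{eq:mom}
\E V\le s/t,\qquad\E V^2\le2(s/t)^2 .
\end{equation}

Let $\alpha_r$ correspond to $\mu_r$. For $1\le i\le2k$, define
\begin{align*}
\set{A}_i&:=\{w\colon\max_r\mu_r(w)\ge2^{-i}\},\\
\set{B}_i&:=\{\theta\colon\max_r\alpha_r(\theta)\ge K\max\{2^{-m},2^{-i}\}\},
\end{align*}
and put $q_i:=(L/K)\min\{2^m,2^i\}$. By \eqref{eq:mom} and the Cauchy--Schwarz inequality,
\[
\E|\set{A}_i|\le2^i,\qquad \E|\set{B}_i|\le q_i,\qquad \E\big[|\set{A}_i||\set{B}_i|\big]\le2^{i+1}q_i .
\]

If a summand in \eqref{eq:crowd} lies in $(2^{-i},2^{1-i}]$, then $(w,\theta)\in\set{A}_i\times\set{B}_i$. By \eqref{eq:inc}, these summands contribute at most
\[
2^{1-i}\,\E\,e(\set{A}_i,\set{B}_i)\le8\cdot2^{-m}q_i+6k+6k\,2^{-i}q_i\le20k\frac LK .
\]
The summands not exceeding $2^{-2k}$ contribute at most $L2^k2^{-2k}\le1$. Summing over $i$ completes the proof.
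\end{IEEEproof}

\section{What slow feedback can reveal}\label{app:key}

Both converses reduce to the following setting. A receiver observes the outputs $T_t$ of a table channel, whose indices and planted facts are $J_t$ and $\Theta_t$. It feeds back $F=(F_1,\ldots,F_n)$, where $H(F)\le n\rho$.

The word $W_t$ and a companion input $G_t$ are functions of $(M,F^{t-1})$. The noise variables $E_t$ are i.i.d.\ and independent of $M$ and of the randomness in the table channel. We put $\Gamma_t:=(G_t,E_t)$ and allow $F_t$ to be any function of $(\Gamma^t,T^t)$. Let
\[
\Omega:=(M_1,\Gamma^n,T^n,J^n).
\]

\begin{Proposition}\label{prop:key}
Suppose $\rho\le N/k^5$. Call time $s$ \emph{regular} if $J_s\ne0$ and at least one of the following holds:
\begin{enumerate}
\item[(i)] $\p(W_s|\Theta_s,\Omega)\ge k^{-4}$;
\item[(ii)] $\p(\Theta_s|M_1,\Gamma^n,T^{s-1})\le\dfrac{6k^5}{L2^m}$ \ and \ $\p(J_s|M,F,J^{s-1})\le\dfrac{6k^2}{L}$.
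\end{enumerate}
Then
\[
\frac1n\sum_{s=1}^n\Pr[s\text{ is not regular}]=O(1/k).
\]
\end{Proposition}

In case (i) the planted fact nearly determines the word. In case (ii) the planted fact has remained hidden, also from the transmitter.

\begin{IEEEproof}
Fix $s$. We drop it from $W_s,T_s,J_s,\Theta_s$ when no confusion arises. Let $P$ be the actual law, let $Q:=P(\,\cdot\,|J_s=0)$, and put $K:=k^3$.

\textit{1) A transcript:} Let $\tilde T_t:=T_t$ if $J_t\ne0$, and $\tilde T_t:=\bot$ otherwise. Put $A_t:=(\Gamma_t,J_t,\tilde T_t)$. Start from
\[
\Pi_0:=(M_1,\Gamma^s,T^{s-1},J^{s-1}),
\]
which determines $F^{s-1}$, and append the items
\[
F_s,\ A_{s+1},\ F_{s+1},\ \ldots,\ A_n,\ F_n
\]
one at a time. This gives transcripts $\Pi_0,\ldots,\Pi_R$, all of which are functions of $\Omega$. The word $W$ is a function of $(M,\Pi_0)$.

For each $r$, the joint law factors as
\begin{equation}\label{eq:fact}
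P(M=\mathsf{m},J=j,T=\tau,\Pi_r=\pi)=p_1(\mathsf{m},\pi)\,P_J(j)\,P_{T|WJ}(\tau|w,j)\,p_2(\tau,\pi),
\end{equation}
where $w$ is the word determined by $(\mathsf{m},\pi)$. The two outer factors are as follows.
\begin{itemize}
\item $p_1$ is the probability of the given values of $(M,\Pi_0)$, times the channel probabilities of the items $A_t$ in $\pi$. The inputs are computed from $\mathsf{m}$ and the feedback symbols in $\pi$.
\item $p_2$ is the probability that the receiver produces the feedback symbols in $\pi$. Here $T_s=\tau$, each blank $\tilde T_t$ in $\pi$ is replaced by an independent uniform table, and all other observations are as in $\pi$.
\end{itemize}
Appending an item $A_t$ changes only $p_1$. Appending an item $F_t$ changes only $p_2$.

Define the $Q$-martingales
\begin{align*}
\mu_r(w)&:=Q(W=w|\Pi_r),\\
\alpha_r(\theta)&:=\textstyle\sum_{w\sim\theta}\mu_r(w),\\
\beta_r(\theta)&:=2^bQ(T\text{ displays }\theta\,|\,\Pi_r).
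\end{align*}
Since $P_{T|WJ}(\cdot|w,0)$ is uniform, \eqref{eq:fact} shows that $M$ and $T$ are conditionally independent given $\Pi_r$ under $Q$. It also shows that $\beta_0\equiv1$, that an item $A_t$ leaves $\beta$ unchanged, and that an item $F_t$ leaves $\mu$ and $\alpha$ unchanged.

Let $j\in[L]$ and $\theta=(j,g_j(w))$. The pmf $P_{T|WJ}(\cdot|w,j)$ has density $2^b\mathbf{1}\{T\text{ displays }\theta\}$ with respect to the uniform pmf. Hence, with the martingales evaluated at $\pi$,
\begin{subequations}
\begin{align}
P(M=\mathsf{m},J=j,\Pi_r=\pi)&=\tfrac{1-\delta}{L}\,Q(M=\mathsf{m},\Pi_r=\pi)\,\beta_r(\theta),\label{eq:cm1}\\
P(W=w,\Theta=\theta,\Pi_r=\pi)&=\tfrac{1-\delta}{L}\,Q(\Pi_r=\pi)\,\mu_r(w)\,\beta_r(\theta).\label{eq:cm2}
\end{align}
\end{subequations}

\textit{2) The information budget:} Let
\[
I_s:=Nb-H(T_s|\Pi_R,J_s=0),
\]
where $\Pi_R$ is the full transcript built for time $s$.

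Let $\Xi$ consist of $M$, $E^n$, $J^n$ and, at the times with $J_t\neq0$, the uniform tables drawn before overwriting. Given $\Xi$, the tables at the times with $J_t=0$ are independent and uniform. Therefore
\[
H(T^n|\Xi,F)\ge n\delta Nb-n\rho .
\]
On the other hand, $(\Xi,F)$ determines all inputs and all $\tilde T_t$. So $(\Xi,F,T^{s-1})$ determines the transcript for time $s$, and
\[
H(T^n|\Xi,F)=\sum_s\delta H(T_s|\Xi,F,T^{s-1},J_s=0)\le\delta\sum_s(Nb-I_s).
\]
The two bounds give
\begin{equation}\label{eq:budget}
\frac1n\sum_sI_s\le\frac\rho\delta\le\frac N{k^4}.
\end{equation}

\textit{3) Stopping times:} For each fact $\theta$, let $r(\theta)$ be the first $r$ at which
\[
\alpha_r(\theta)\ge K2^{-m}\qquad\text{or}\qquad\beta_r(\theta)\ge6 .
\]
Put $r(\theta):=\infty$ if there is no such $r$. A fact with $r(\theta)<\infty$ is \emph{receiver-marked} if $\beta_{r(\theta)}(\theta)\ge6$, and \emph{transmitter-marked} otherwise. The event $J=0$ has probability at most $2/k$. We treat the three remaining possibilities for $\Theta$ in turn.

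\textit{4) Receiver-marked facts:} For such a fact, $\beta$ changed at step $r(\theta)$, so $\alpha$ did not. Thus $\alpha_{r(\theta)}(\theta)<K2^{-m}$. Summing \eqref{eq:cm2} over words and stopped transcripts gives
\begin{align*}
P(\Theta\text{ is receiver-marked})&\le\frac{K}{L2^m}\sum_\theta\E_Q\big[\beta_{r(\theta)}(\theta)\mathbf{1}\{\theta\text{ is receiver-marked}\}\big]\\
&\le\frac{K}{L2^m}\sum_\theta\E_Q\,\varphi(\beta_R(\theta))\\
&\le\frac{KI_s}{N}.
\end{align*}
The second inequality uses $\varphi(\beta)\ge\beta$ for $\beta\ge6$, and optional stopping for the nonnegative submartingale $\varphi(\beta_r(\theta))$. The third is \eqref{eq:phi}. By \eqref{eq:budget}, the average of this probability over $s$ is at most $1/k$.

\textit{5) Transmitter-marked facts:} Here $\beta_{r(\theta)}(\theta)<6$. Consider the event that $\Theta$ is transmitter-marked and $(W,\Theta)$ is $K$-crowded under $\mu_{r(\Theta)}$. By \eqref{eq:cm2} and Lemma~\ref{lem:crowd}, its probability is at most
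\[
\frac6L\cdot41k^2\frac LK=\frac{246}k .
\]

Suppose instead that $\Theta$ is transmitter-marked and the pair is not crowded. At $r=r(\Theta)$ we have $\alpha_r(\Theta)\ge K2^{-m}$, so we must have $\alpha_r(\Theta)<K\mu_r(W)$.

Let $U'$ consist of $\Theta$ and the transcript stopped at $r(\Theta)$. If $\Theta$ is blank or unmarked, we take the full transcript. In the present case, \eqref{eq:cm2} gives
\[
\p(W|U')=\frac{\mu_r(W)}{\alpha_r(\Theta)}>k^{-3}.
\]
Since $U'$ is a function of $(\Theta,\Omega)$, Inequality~\eqref{eq:forget} yields (i) outside an event of probability at most $1/k$.

\textit{6) Unmarked facts:} If $r(\Theta)=\infty$, then $\alpha_R(\Theta)<K2^{-m}$ and $\beta_R(\Theta)<6$. We have $P\ge\delta Q\ge Q/k$ as measures. Hence \eqref{eq:cm1} and \eqref{eq:cm2} give
\[
\p(J|M,\Pi_R)\le\frac{6k}L,\qquad\p(\Theta|\Pi_R)\le\frac{6k^4}{L2^m}.
\]
The transcript $\Pi_R$ determines $M_1$, $\Gamma^n$, $T^{s-1}$, $J^{s-1}$ and $F$. Two applications of \eqref{eq:forget} thus yield (ii) outside an event of probability at most $2/k$.

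Adding the exceptional probabilities in Steps 3--6 proves the proposition.
\end{IEEEproof}

\section{Converse for Channel~A (Theorem~\ref{thm:lower})}\label{app:A}

Consider a sequence of codes with $\rho_1=2^a=N/k^5$ and vanishing error probability. The transmitter can compute Receiver~2's feedback itself. We are thus in the setting of Appendix~\ref{app:key}, with $E_t$ the erasure indicator. Put
\[
Z_t:=g_0(W_t),\qquad \bar Y_t:=(\Gamma_t,T_t),\qquad V:=(M_1,\Gamma^n).
\]

\textit{1) Reduction:} By \eqref{eq:cap}, $I(M;Y_1^n)\le n(\lambda z+b)$. Moreover,
\begin{align*}
I(M_2;Y_1^n|M_1)&=\sum_tI(X_t;Y_{1,t}|M_1,Y_1^{t-1})\\
&\ge\sum_tI(X_t;Y_{1,t}|M_1,\bar Y^{t-1})\\
&\ge\lambda\sum_tI(X_t;\bar Y_t|M_1,\bar Y^{t-1})\\
&=\lambda I(M_2;\bar Y^n|M_1).
\end{align*}
The equalities hold because the channel is memoryless and $X_t$ is a function of $(M,Y_1^{t-1})$. The first inequality holds because $\bar Y^{t-1}$ determines $Y_1^{t-1}$, while the law of $Y_{1,t}$ given $X_t$ does not depend on the past. The second holds because $Y_{1,t}$ reveals $\bar Y_t$ on an independent event of probability $\lambda$.

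By Fano's inequality,
\[
nR_1\le I(M_1;Y_1^n)+o(n),\qquad nR_2\le I(M_2;\Gamma^n,Z^n|M_1)+o(n).
\]
When these bounds are combined, the terms $I(M_2;\Gamma^n|M_1)$ cancel, and
\begin{equation}\label{eq:Ared}
R_1+\lambda R_2\le\lambda z+b+\lambda\Lambda+o(1),
\end{equation}
where
\[
\Lambda:=\frac1n\big(I(M;Z^n|V)-I(M;T^n|V)\big).
\]
We bound $\Lambda$ in two ways.

\textit{2) Predictable facts:} Let $U_s:=(V,T^{s-1})$ and
\[
\set{H}_s:=\big\{\theta\colon\Pr[T_s\text{ displays }\theta\,|\,U_s]\ge6\cdot2^{-b}\big\}.
\]
Let $\set{H}'_s$ be the set of facts in $\set{H}_s$ that $T_s$ displays. Define
\[
h_s:=\Pr[\Theta_s\in\set{H}_s],\qquad h:=\frac1n\sum_sh_s,\qquad d_s:=Nb-H(T_s|U_s).
\]
By \eqref{eq:phi},
\begin{equation}\label{eq:Hs}
6\cdot2^{-b}\,\E|\set{H}_s|\le\E|\set{H}_s'|\le d_s .
\end{equation}
Since $H(G^n)\le nz$, Inequality~\eqref{eq:cap} gives
\[
H(T^n|V)\ge H(T^n|M_1,E^n)-nz\ge n(N-1)b-nz .
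\]
Therefore
\begin{equation}\label{eq:ds}
\frac1n\sum_sd_s\le b+z\le k .
\end{equation}

\textit{3) An unpredictable fact is interference:} The word $W_s$ is a function of $(M,U_s)$. Hence
\[
I(M;T^n|V)\ge\sum_sI(W_s;T_s|U_s).
\]
Consider the event that $T_s$ displays a fact outside $\set{H}_s$ that is true for $W_s$. Its probability is at least $1-\delta-h_s$. If $W_s$ and $T_s$ were conditionally independent given $U_s$, with the same conditional marginals, its probability would be at most $6L2^{-b}$. By \eqref{eq:dp},
\[
I(W_s;T_s|U_s)\ge(1-\delta-h_s)b-\log(6L)-1 .
\]
Together with $I(M;Z^n|V)\le nz$, this gives
\begin{equation}\label{eq:L1}
\Lambda\le z-b+hb+O(\log k).
\end{equation}

\textit{4) A predictable fact discloses the word:} We define a list $\set{L}_s$ of words that depends only on $\Omega$. If $|\set{H}'_s|>k^2$, the list is empty. Otherwise it contains each word $w$ such that
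\[
\Pr[W_s=w\,|\,\Theta_s=\theta,\Omega]\ge k^{-4}
\]
for some $\theta\in\set{H}'_s$ of positive probability given $\Omega$. Thus $|\set{L}_s|\le k^6$.

If $\Theta_s\in\set{H}_s$, then $W_s\in\set{L}_s$ unless one of three events occurs.
\begin{itemize}
\item Time $s$ is not regular. By Proposition~\ref{prop:key}, this has average probability $O(1/k)$.
\item $|\set{H}'_s|>k^2$. By \eqref{eq:Hs} and \eqref{eq:ds}, this has average probability at most $1/k$.
\item $\Theta_s\in\set{H}_s$ and (ii) holds. This has probability at most
\[
\frac{6k^5}{L2^m}\,\E|\set{H}_s|\le\frac{k^5d_s}N .
\]
Its average is at most $k2^{-a}=O(1/k)$, since $a\ge k/3$.
\end{itemize}
Consequently, $\frac1n\sum_s\Pr[W_s\in\set{L}_s]\ge h-O(1/k)$. Furthermore,
\[
H(Z_s|\Omega)\le1+6\log k+z\Pr[W_s\notin\set{L}_s]
\]
and
\[
n\Lambda\le I(M;Z^n|V,T^n)\le H(J^n)+\sum_sH(Z_s|\Omega).
\]
Since $H(J^n)\le n\log(k^5+1)$, we obtain
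\begin{equation}\label{eq:L2}
\Lambda\le z-hz+O(\log k).
\end{equation}

\textit{5) Conclusion:} Use \eqref{eq:L1} if $h\le b/z$, and \eqref{eq:L2} otherwise. In both cases
\[
\Lambda\le z-b+\frac{b^2}z+O(\log k).
\]
By \eqref{eq:Ared},
\[
R_1+\lambda R_2\le2\lambda z+\eta b+\frac{b^2}z+O(\log k).
\]
Since $\eta b=b^2/(2k)\le b^2/z$, this proves \eqref{eq:Aconv}.\hfill\IEEEQED

\section{Converse for Channel~B (Theorem~\ref{thm:ln})}\label{app:B}

We assume $\rho_1\le L/k^5$. The other case is identical, because Proposition~\ref{prop:key} covers both values of $\delta$. Consider a sequence of codes with vanishing error probability.

\textit{1) Freezing the other receiver's noise:} The indices and uniform tables drawn by Receiver~2's channel are independent of $M$ and of those drawn by Receiver~1's channel. For each code, fix a realization of them under which the error probability is no larger than its average.

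Receiver~2's output at time $t$ is now a deterministic function $Z_t$ of $W_t$ with at most $2^m$ values. The transmitter can compute that receiver's feedback. We are thus in the setting of Appendix~\ref{app:key} with constant $\Gamma^n$. Since $a=0$, the tuple $\Omega$ determines $\Theta^n$.

Let $V:=(M_1,F)$. Fano's inequality, \eqref{eq:cap}, and the fact that $F$ is a function of $T^n$ give
\begin{align}
n(R_1+R_2)-o(n)&\le I(M_1;T^n,J^n)+I(M_2;F,Z^n|M_1)\nonumber\\
&\le nm+H(Z^n|V)-I(M;T^n,J^n|V).\label{eq:Bred}
\end{align}

\textit{2) Removing the decoded words:} Let
\[
D_s:=\mathbf{1}\{\p(W_s|\Omega)\ge k^{-4}\}.
\]
Put $\hat W_s:=W_s$ if $D_s=1$, and $\hat W_s:=\bot$ otherwise. Given $\Omega$, each $\hat W_s$ has at most $k^4+1$ possible values. Given $(M,F)$, the sequence $\hat W^n$ is determined by $D^n$, and $\Theta^n$ is determined by $J^n$.

With $V':=(V,\hat W^n)$, we therefore have
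\begin{align*}
I(M;T^n,J^n|V)&\ge I(M;\hat W^n,\Theta^n|V)-H(\hat W^n|\Omega)\\
&\ge H(\hat W^n|V)+H(\Theta^n|V')-n-n\log(L+1)-n\log(k^4+1).
\end{align*}
Also, $H(Z^n|V)\le H(\hat W^n|V)+H(Z^n|V')$. We insert both bounds in \eqref{eq:Bred} and telescope, as in the Csisz\'ar sum identity \cite{egk}. With $U_s:=(V',\Theta^{s-1},Z_{s+1}^n)$, this gives
\begin{align}
n(R_1+R_2)-o(n)&\le nm+O(n\ell)+H(Z^n|V')-H(\Theta^n|V')\nonumber\\
&=nm+O(n\ell)+\sum_s\big(H(Z_s|U_s)-H(\Theta_s|U_s)\big).\label{eq:tele}
\end{align}

\textit{3) The remaining planted facts are rarely crowded:} Let $\mu$ be the conditional pmf of $W_s$ given $U_s$, and let $\alpha$ correspond to $\mu$. Let $\set{J}_s$ be the set of rows $j\in[L]$ for which the pair $(W_s,(j,g_j(W_s)))$ is $\sqrt L$-crowded under $\mu$. Lemma~\ref{lem:crowd} with $R=0$ gives
\[
\E|\set{J}_s|\le41k^2\sqrt L .
\]
Both $W_s$ and $U_s$, and hence $\set{J}_s$, are functions of $(M,F,J^{s-1},D^n)$.

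Consider the event
\[
\set{E}_s:=\big\{J_s\in\set{J}_s\ \text{and}\ \p(J_s|M,F,J^{s-1})\le6k^2/L\big\}.
\]
Suppose $J_s$ and $D^n$ were conditionally independent given $(M,F,J^{s-1})$, with the same conditional marginals. Then $\set{E}_s$ would have probability at most $246k^4/\sqrt L$. This is at most $L^{-1/8}$, because $L\ge k^{12}$ and $k$ is large. By \eqref{eq:dp},
\[
\Pr[\set{E}_s]\le\frac8\ell\big(I(J_s;D^n|M,F,J^{s-1})+1\big).
\]
These mutual informations sum to at most $H(D^n)\le n$. The average of $\Pr[\set{E}_s]$ is therefore at most $16/\ell$.

Call time $s$ \emph{bad} if $D_s=0$ and $J_s\in\{0\}\cup\set{J}_s$. A regular time with $D_s=0$ satisfies (ii), so a time that is both bad and regular implies $\set{E}_s$. By Proposition~\ref{prop:key},
\begin{equation}\label{eq:bad}
\frac1n\sum_s\Pr[s\text{ is bad}]\le\frac{16}\ell+O(1/k).
\end{equation}

\textit{4) Comparing the entropies:} Let
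\[
\omega:=\min\{m,-\log\mu(W_s)\}.
\]
Given $U_s$, assign to each value $\zeta$ in the range of $Z_s$ the weight $\frac12(\Pr[Z_s=\zeta|U_s]+2^{-m})$. The weights sum to at most one, and the realized value has weight at least $2^{-\omega-1}$. Hence
\[
H(Z_s|U_s)\le\E\,\omega+1 .
\]

If $D_s=1$, then $U_s$ determines $W_s$ and $\omega=0$. If $D_s=0$ and $s$ is not bad, then $(W_s,\Theta_s)$ is not crowded, so
\[
\p(\Theta_s|U_s)\le\alpha(\Theta_s)<\sqrt L\,2^{-\omega}.
\]
In all cases,
\[
-\log\p(\Theta_s|U_s)\ge\omega-\frac\ell2-m\mathbf{1}\{s\text{ is bad}\}.
\]
Taking expectations yields
\[
H(Z_s|U_s)-H(\Theta_s|U_s)\le1+\frac\ell2+m\Pr[s\text{ is bad}].
\]
Together with \eqref{eq:tele} and \eqref{eq:bad}, this proves \eqref{eq:Bconv}.\hfill\IEEEQED

\end{document}
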